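\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Distributed Zeroth-Order Optimization of Relatively
Well-Conditioned Functions in Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-varying network of $N$ nodes minimizes an average cost over a convex
body in $\R^M$. In each of $T$ time slots, a node sees one noisy value of its
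own cost at a feasible point. Li and Assaad obtained the error
$O(M^2T^{-1/2})$, with a network-dependent constant, for smooth local costs,
a strongly convex average and an interior minimizer. We replace these three
hypotheses by one: the curvature of the average lies between that of a known
convex function and $\kappa$ times that curvature. The cost need not be
smooth or strongly convex. We obtain the error $O(M\sqrt{\kappa/(NT)})$ plus
a lower-order network term. For fixed $\kappa$ this is optimal in $M$, $N$
and $T$. A second version of the algorithm loses logarithmic factors but needs
only $O(\kappa\log(NT))$ averaging phases. Its network term is exponentially
small, with an exponent that does not depend on the dimension.
\end{abstract}

\section{Introduction}

In distributed zeroth-order optimization, the nodes of a network minimize an
average cost $f$ from noisy values of their local costs. We consider single
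point feedback, where the noise changes with every query, and we require all
queries to lie in the feasible set $\K\subset\R^M$.

Li and Assaad \cite{LA} studied this problem on time-varying graphs. Their
main result, \cite[Theorem~4]{LA}, assumes smooth local costs with mean
smoothness constant $L$, a $\mu$-strongly convex average, and a minimizer
separated from the boundary of $\K$. For observations bounded by $C$, the
leading term of their bound is at least of order
\[
C(L/\mu)^2M^2\,a^{-2(N-1)\tau}\,T^{-1/2},
\]
where $a<1$ and $\tau$ are the network parameters of Assumption A1 below.

We assume instead that $f-\omega$ and $\kappa\omega-f$ are convex for some
known convex function $\omega$. The setting of \cite{LA} falls under
$\omega=\frac\mu2\|\cdot\|^2$ and $\kappa=L/\mu$. Other choices of $\omega$
allow kinks, flat directions and gradients that blow up at the boundary. The
minimizer may lie anywhere in $\K$, and the local costs need only be bounded.
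We prove the two error bounds
\begin{equation}\label{eq:intro}
O\Big(CM\sqrt{\frac{\kappa}{NT}}+\frac{C(\kappa M)^{3/2}b}{T}\Big)
\quad\text{and}\quad
\widetilde O\Big(CM\sqrt{\frac{\kappa}{NT}}\Big)
+O\big(Ce^{-T/(48\kappa b)}\big).
\end{equation}
Here $b=O(\tau N^2a^{-1}\log(NT))$ is the time needed to average over the
network, and $\widetilde O$ hides logarithms of $M$ and $NT$. The constants
depend neither on $\K$ nor on $\omega$. Each message is one vector of $\R^M$,
as in \cite{LA}.

The first bound gives the optimal order, including a linear speedup in $N$.
The second shows that this order is reached, up to logarithms, after a delay
that does not grow with $M$.

\textbf{Related work.} For smooth and strongly convex costs on a fixed graph,
Akhavan, Pontil and Tsybakov \cite{APT} obtain $O(M/\sqrt{\mu T})$ divided by
the spectral gap. Their queries may leave $\K$, and their bound does not
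decrease with $N$. Single point feedback is combined with gradient tracking
in \cite{MA}.

For one node and the same class, $M/\sqrt T$ is the optimal order when
queries are unconstrained \cite{Shamir,ACPT}. With feasible queries, Hazan
and Levy \cite{HL} obtain $O(M\sqrt{(\vartheta+L/\mu)\log T/T})$, where the
barrier parameter $\vartheta$ can be of order $M$. Ito \cite{Ito} obtains
$\widetilde O(M/\sqrt T)$ for an interior minimizer. Obozov, Dvinskikh and
Gasnikov \cite{ODG} obtain $O(M\sqrt{L/(\mu T)})$ on the Euclidean ball.

Our assumption is known in first-order optimization as relative smoothness
and relative strong convexity \cite{BBT,LFN}. We know of no earlier single
point rate for it beyond those for arbitrary convex functions. The best of
these on a general body is $\widetilde O(M^{1+1/\sqrt8}/\sqrt T)$ for one
node \cite{ODG}. For arbitrary convex functions the exponent of $M$ cannot
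be less than $5/4$ \cite{RH,ODG}, so no result for that class can imply
\eqref{eq:intro}.

Several of our tools come from earlier work. Gradient estimation by
integration by parts is used in \cite{FKM}, and distributed mini-batches in
\cite{DGSX}. Our first method is a form of continuous exponential weights
\cite{BE}, in which known curvature shrinks the exploration as in
\cite{HL,Ito}. Queries adapted to the entropic barrier are used in \cite{ODG}
for a $T^{-1/4}$ rate. Our second method is a noisy version of the Bregman
gradient methods of \cite{BBT,LFN}. What we add is an exploration law that
follows the geometry of an arbitrary $\omega$, with its bias controlled by
Jensen gaps alone, and a choice of query center that permits steps of size
$1/(8\kappa)$ in every dimension.

Section~\ref{sec:set} states the model and Section~\ref{sec:alg} gives the
algorithm. Sections~\ref{sec:one} and~\ref{sec:two} prove the two bounds in
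\eqref{eq:intro}. The lemmas are proved in the appendices.

\section{Problem setting and assumptions}\label{sec:set}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\|x\|_{\cS}=\inf\{r>0:x\in r\cS\}$ for the gauge of
a set $\cS$. The vector $G$ is standard Gaussian in $\R^M$. The letter $c$
denotes a universal constant that may change from line to line. A random
vector is isotropic if it has mean zero and identity covariance.

\subsection{Problem setting}

In slot $t\le T$, node $i$ may choose one point $\theta\in\K$ and observe
$F_i(\theta;\xi_{i,t})$. The $\xi_{i,t}$ are independent across nodes and
slots, and their law does not depend on $t$. The node may also receive one
vector from each node $j$ with $A_{ij}(t)>0$, where $\mathbf A(t)$ is the
communication matrix. Put
\[
f(\theta)=\frac1N\sum_{i=1}^N\E F_i(\theta;\xi_{i,t}),\qquad
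\theta^*\in\arg\min_{\K}f,\qquad \Delta(\theta)=f(\theta)-f(\theta^*).
\]
After $T\ge3$ slots all nodes return the same point $\widehat\theta\in\K$,
and the optimization error is $\E\Delta(\widehat\theta)$. We count queries
and communication slots. Integration, sampling and minimization involving
known functions are taken to be exact, and minimizers are selected
measurably.

\subsection{Assumptions}

\textbf{A1}: Each $\mathbf A(t)$ is doubly stochastic with positive diagonal,
and its nonzero entries are at least $a$. The union of the graphs over any
$\tau$ consecutive slots is strongly connected.

\textbf{A2}: $\K$ is compact and convex, with nonempty interior.

\textbf{A3}: The $F_i$ are measurable and $|F_i|\le C$.

\textbf{A4}: $f$ is continuous. There are a known continuous convex function
$\omega$ on $\K$ and a known $\kappa\ge1$ such that $\phi:=f-\omega$ and
$\kappa\omega-f$ are convex.

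Besides the smooth and strongly convex case, A4 covers the following costs.
\begin{itemize}
\item A $\mu$-strongly convex and $L$-smooth function plus a known convex
penalty, such as $\|\theta\|_1$, with $\kappa=L/\mu$.
\item The function $\sum_j\theta_j\log\theta_j+f_0(\theta)$ on the simplex,
where $f_0$ is convex and $L$-smooth for $\|\cdot\|_1$, with $\kappa=1+L$.
\item An unknown affine function plus any number of known convex link costs,
each multiplied by an unknown weight in $[1,\kappa]$.
\end{itemize}
Adding an affine function to $\omega$ preserves A4. We use this freedom to
assume $|\omega|\le C$, as justified in Appendix~\ref{app:basic}.

Fix an integer $b\ge1$ such that, for all $t$,
\begin{equation}\label{eq:b}
\big\|\mathbf A(t+b-1)\cdots\mathbf A(t)
-\tfrac1N\mathbf 1\mathbf 1^\top\big\|\le(NT)^{-3}.
\end{equation}
Under A1, any $\tau$ consecutive averaging steps multiply the squared distance
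to consensus by at most $1-a/(2N^2)$ \cite{NOOT}. Hence
$b=\tau\lceil12N^2a^{-1}\log(NT)\rceil$ is always valid. Well connected
networks admit a much smaller $b$, and $b=1$ is valid for $N=1$. The nodes
know $\K,C,N,T$ and $b$.

\section{Distributed zeroth-order algorithm}\label{sec:alg}

The algorithm runs in stages. At stage $k$ all nodes hold the same model
\[
V_k(\theta)=\beta_k\omega(\theta)+\ip{z_k}{\theta},\qquad
P_k=V_k-\min_\K V_k .
\]
Let $x_k$ minimize $V_k$ over $\K$, and let $\E_k$ denote expectation given
the history before stage $k$.

\subsection{A single point gradient estimator adapted to the model}

The model determines an interior point $m_k$, a positive definite matrix
$\W_k$, and the law of a pair $(\nu,s)$ of random vectors. Node $i$ draws
such a pair, queries $X=m_k+\W_k\nu$, and forms
\begin{equation}\label{eq:est}
\big(F_i(X;\xi_{i,t})-\omega(X)\big)\,s .
\end{equation}
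We use two settings, each resting on a result from convex geometry.

\textbf{S1}: Let $Y$ have the density $\pi_k\propto e^{-V_k}$ on $\K$. Let
$m_k$ and $\bS_k$ be its mean and covariance, and put
$\W_k=\frac12\bS_k^{1/2}$ and $\widetilde Y=\bS_k^{-1/2}(Y-m_k)$. With
$\eta_0=10^{-6}\log(21/20)$ and $G$ independent of $Y$, draw
$y=\eta_0\widetilde Y+\sqrt{\eta_0}\,G$ and set
\[
\nu=\E[\widetilde Y\mid y],\quad
\bH(y)=\operatorname{Cov}(\widetilde Y\mid y),\quad
s=\bH(y)^{-1}\big(y/\eta_0-\nu+\nabla\log\det\bH(y)\big).
\]

This setting relies on Letwin's inequality \cite[Theorem~1.2]{Letwin}. In
every dimension, an isotropic log-concave vector $Z$ and a symmetric matrix
$\mathbf Q$ satisfy
\begin{equation}\label{eq:letwin}
\operatorname{Var}(Z^\top\mathbf QZ)\le8\|\mathbf Q\|_F^2 .
\end{equation}

\begin{lem}\label{lem:s1}
Under S1, put $\nu^\circ=\nu$. Then $\nu^\circ$ is centered and has a
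density, $m_k+2\W_k\nu^\circ=\E[Y\mid y]\in\K$, and
\begin{equation}\label{eq:ibp}
\E[\psi(\nu)s]=\E\nabla\psi(\nu^\circ)\qquad
\text{for every Lipschitz function }\psi .
\end{equation}
Moreover $\E\|s\|^2\le cM$ and $\E\|s\|^{10}\le cM^6$.
\end{lem}

Suitably positioned convex bodies are known to support densities of Fisher
information $O(M)$, by the reverse Faber--Krahn inequality \cite{CS,Harge}.
We also need the conditional mean representation and the tenth moment, so
Appendix~\ref{app:s1} gives a direct proof. It uses stochastic localization
\cite{Eldan,LV} and spectral test functions in the manner of \cite{Guan}.

For the second setting, let $\ell_M\ge1$ be such that every convex body
$\cS\subset\R^M$ with isotropic uniform measure satisfies
\begin{equation}\label{eq:mm}
\E\|G\|_{\cS}\cdot\E\max_{x\in\cS}\ip Gx\le M\ell_M .
\end{equation}
By the mean width bound of Milman \cite{Milman} and the mean gauge bound of
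Bizeul and Klartag \cite{BK}, one can take $\ell_M=c\log^c(3M)$. See
\cite{Bizeul} for optimal bounds.

\textbf{S2}: Fix a level $\eps>0$ and put
$\cS_k=\{\theta\in\K:P_k(\theta)\le\eps\}$. Let $o_k$ be the centroid of
$\cS_k$. Let $\W_k$ be a multiple of the square root of the covariance of the
uniform measure on $\cS_k$, scaled so that
$\widetilde\cS=\frac14\W_k^{-1}(\cS_k-o_k)$ satisfies
$\E\|G\|_{\widetilde\cS}=\frac14$. Define
\[
\chi(x)=\big(1-\max\{\|x\|_{\widetilde\cS},\|{-x}\|_{\widetilde\cS}\}\big)_+,
\quad \nu=G\,\mathbf 1\{\chi(G)>0\},\quad
s=\frac{\chi(G)G-\nabla\chi(G)}{\E\chi(G)} .
\]
Let $\nu^\circ$ have density proportional to $\chi(x)e^{-\|x\|^2/2}$.
Finally put
\begin{equation}\label{eq:center}
m_k=\tfrac12(o_k+p_k),\qquad
p_k\in\arg\min_{p\in\cS_k}\E P_k\big(\tfrac12(o_k+p)+\W_k\nu^\circ\big).
\end{equation}

Under S2, $\nu^\circ$ is symmetric, and both $m_k+2\W_k\nu$ and
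$m_k+2\W_k\nu^\circ$ lie in $\cS_k$. Identity \eqref{eq:ibp} is Gaussian
integration by parts applied to $\psi\chi$.

In both settings the queries lie in $\frac12(m_k+\K)$. This is a compact
subset of the interior of $\K$, so convex functions on $\K$ are Lipschitz
there. For a continuous convex $\psi$ on $\K$, define its smoothed gradient
and its Jensen gap by
\[
g_k(\psi)=\E_k\nabla\psi(m_k+\W_k\nu^\circ),\qquad
J_k(\psi)=\E_k\psi(m_k+2\W_k\nu^\circ)-\psi(m_k)\ge0 .
\]
Both are linear in $\psi$, and $J_k$ vanishes on affine functions. The next
lemma bounds the bias without using smoothness.

\begin{lem}\label{lem:bias}
Under S1 or S2, for every continuous convex $\psi$ and every $\theta\in\K$,
\[
\ip{g_k(\psi)}{\theta-m_k}\le\psi(\theta)-\psi(m_k)+J_k(\psi).
\]
\end{lem}

\subsection{Distributed algorithm}

A stage has $n_0$ query slots and $2b$ communication slots, so it uses
$n=Nn_0$ observations. The indices $k_0,K$, the initial value $\beta_{k_0}$,
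the step-sizes $\alpha_k,\delta_k$ and the map $\Pi_k$ are specified in the
theorems. If $K<k_0$, the nodes return a fixed point of $\K$.

\begin{algorithm}[H]
\caption{Procedure at node $i$}\label{alg}
Set $z_{k_0}=0$. For $k=k_0,\ldots,K$:
\begin{enumerate}
\item Compute $m_k$, $\W_k$ and the law of $(\nu,s)$ from $V_k$.
\item For $n_0$ slots, form \eqref{eq:est} with independent draws. Let $v_i$
be the mean of these vectors.
\item For $b$ slots, replace $v_i$ by $\sum_jA_{ij}(t)v_j$.
\item For $b$ slots, replace $v_i$ by the coordinatewise maximum of
$\{v_j:A_{ij}(t)>0\}$.
\item Put $\widehat g_k=\W_k^{-1}v_i$ and update
\[
z_{k+1}=(1-\delta_k)z_k+\Pi_k(\alpha_k\widehat g_k),\qquad
\beta_{k+1}=(1-\delta_k)\beta_k+\alpha_k .
\]
\end{enumerate}
\end{algorithm}

Step 4 makes the agreement exact. All nodes therefore sample from the same
law, and no regularity of the local costs is needed.

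\begin{lem}\label{lem:cons}
Under A1--A4, all nodes obtain the same vector
$\widehat g_k=g_k(\phi)+e_k'+e_k''$. Here $\W_ke_k'$ is the mean of the $n$
vectors \eqref{eq:est}, each centered by its conditional expectation. With
$s_1,\ldots,s_n$ the weights drawn in the stage,
\[
\|\W_ke_k''\|\le\frac{2C}{(NT)^2}\cdot\frac1n\sum_{l=1}^n\|s_l\| .
\]
\end{lem}

Lemmas~\ref{lem:bias} and~\ref{lem:cons} are proved in
Appendix~\ref{app:basic}.

\section{Optimal convergence rate}\label{sec:one}

\subsection{Main result}

Put $B=\kappa M$ and $\|g\|_k=\|\bS_k^{1/2}g\|$.

\begin{thm}\label{thm:one}
Assume A1--A4, and let $c_0>0$ be a small enough universal constant. Run
Algorithm~\ref{alg} with S1, $n_0=b$, $k_0=\lceil8B^{3/2}\rceil$,
$K=\lfloor T/(3b)\rfloor$ and
\[
\delta_k=\frac2k,\qquad
\alpha_k=\frac{c_0}C\min\Big\{\sqrt{\frac{\kappa n}k},\frac1{\sqrt B}\Big\},
\qquad \Pi_k(g)=\frac{g}{\max\{1,8\|g\|_k\}} .
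\]
Put $\gamma_k=k\alpha_k$ and start from $\beta_{k_0}=\gamma_{k_0}$. Let
$\widehat\theta$ be the average of $m_{k_0},\ldots,m_K$ with weights
proportional to $\gamma_k$. Then
\[
\E\Delta(\widehat\theta)\le
cC\Big(M\sqrt{\frac\kappa{NT}}+\frac{(\kappa M)^{3/2}\,b}T\Big).
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:one}}

Since $\Delta\le2C$, the bound is trivial if $K<2k_0$. Assume $K\ge2k_0$.
Note that $\gamma_k$ is nondecreasing and $\gamma_k/k$ is nonincreasing. Our
potential is
\[
u_k=-\log\pi_k=P_k+h_k,\qquad h_k=\log\int_\K e^{-P_k}.
\]
We first bound its change over one stage.

\begin{lem}\label{lem:step}
For $k_0\le k\le K$ and every $\theta\in\K$,
\[
k\,\E_ku_{k+1}(\theta)\le(k-1)u_k(\theta)+h_k
+\gamma_k\big(\Delta(\theta)-\tfrac12\Delta(m_k)\big)+20B .
\]
\end{lem}

The proof is in Appendix~\ref{app:step}. Summing at $\theta=\theta^*$ leaves
the differences $h_k-h_{K+1}$. Bounding them by the total decrease of $h_k$
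would cost a factor $\log T$. We bound them instead by a second use of
Lemma~\ref{lem:step}, with $\theta$ drawn from $\pi_k$. This is done in
Appendix~\ref{app:sum} and gives the following.

\begin{lem}\label{lem:sum}
$\sum_{k=k_0}^K\gamma_k\E\Delta(m_k)\le88BK$.
\end{lem}

We have $\sum_{k=k_0}^K\gamma_k\ge\frac{\gamma_K}K\sum_{k=k_0}^Kk
\ge\frac38K\gamma_K$. By convexity of $f$,
\[
\E\Delta(\widehat\theta)\le\frac{235B}{\gamma_K}
=\frac{235C}{c_0}\max\Big\{M\sqrt{\frac\kappa{nK}},\frac{B^{3/2}}K\Big\}.
\]
The theorem follows from $n=Nb$ and $K\ge T/(6b)$. \hfill$\square$

\subsection{Discussion}

The first term dominates once $T\ge\kappa^2MNb^2$. The following version of
the lower bounds in \cite{Shamir,ACPT} shows that its dependence on
$C,M,N,T$ cannot be improved on any body. Appendix~\ref{app:lower} proves it
for bounded observations.

\begin{prop}\label{prop:lower}
Let $\K$ lie between the balls of radii $r$ and $R$ centered at the origin.
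Let $\omega=\frac\mu2\|\cdot\|^2$ with $0<\mu R^2\le C/3$, let $\kappa\ge2$,
and let $NT\ge(CM/(\mu r^2))^2$. For every algorithm there is an instance of
A3 and A4 with $\E\Delta(\widehat\theta)\ge CM/(104\sqrt{NT})$.
\end{prop}

The factor $\sqrt\kappa$ is necessary for $\kappa\le\sqrt M$ in the related
model where observations have a bounded second moment
\cite[Theorem~2]{ODG}.

Independence across nodes, which \cite{LA} does not use, is needed only for
the speedup. Without it, take $n=b$ in $\alpha_k$ and apply
\eqref{eq:moments} below to the $b$ independent slot averages.
Theorem~\ref{thm:one} then holds with $T$ in place of $NT$.

\section{Convergence rate with a dimension-free network delay}\label{sec:two}

Theorem~\ref{thm:one} takes small steps and needs a number of stages
polynomial in $M$. Under S2 the gradient error is controlled uniformly over a
level set of the model, which allows large steps.

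\begin{thm}\label{thm:two}
Assume A1--A4, and let $c_1$ be a large enough universal constant. Run
Algorithm~\ref{alg} with S2, $k_0=1$, $\beta_1=1$, $\Pi_k(g)=g$,
$\alpha_k=\delta_k=\delta:=1/(8\kappa)$ and
\[
K=\min\Big\{\Big\lfloor\frac T{3b}\Big\rfloor,
\lceil16\kappa\log(NT)\rceil\Big\},\quad
n_0=\Big\lfloor\frac T{3K}\Big\rfloor,\quad
\eps=\frac{c_1CM\ell_M}\kappa\sqrt{\frac{\log(NT)}n}.
\]
Let $\widehat\theta$ be the average of the points $x_{k+1}$, $1\le k\le K$,
with weights proportional to $w_k=(1-\delta/2)^{K-k}$. Then
\[
\E\Delta(\widehat\theta)\le
cC\Big(\ell_M\log(NT)\,M\sqrt{\frac\kappa{NT}}+e^{-T/(48\kappa b)}\Big).
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:two}}

We may assume $K\ge1$ and $\kappa M^2\le NT$, since otherwise the bound is
trivial. The algorithm uses $K(n_0+2b)\le T$ slots, and $\beta_k=1$
throughout. Define the norm
\[
\rho_k(g)=\max_{\theta,\theta'\in\cS_k}\ip g{\theta-\theta'} .
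\]
For $\theta\in\K$, convexity shows that
$x_k+(\theta-x_k)/\max\{1,P_k(\theta)/\eps\}$ lies in $\cS_k$. Hence
\begin{equation}\label{eq:ext}
|\ip g{\theta-x_k}|\le\rho_k(g)\max\{1,P_k(\theta)/\eps\}.
\end{equation}

The smoothed gradient gives a two-sided approximation of $f$ on all of $\K$.
The upper side is where the choice of center \eqref{eq:center} is used.

\begin{lem}\label{lem:model}
The function
$\widetilde f_k(\theta)=\omega(\theta)+\phi(m_k)+\ip{g_k(\phi)}{\theta-m_k}$
satisfies, on $\K$,
\[
\widetilde f_k-\kappa\eps\le f\le\widetilde f_k+5\kappa P_k+3\kappa\eps .
\]
\end{lem}

\begin{lem}\label{lem:noise}
Let $e_k=e_k'+e_k''$, and let $I_k$ be the indicator of
$\{\rho_k(e_k)\le2\kappa\eps\}$. Then $\E_k(1-I_k)\le(NT)^{-2}$ and
$\rho_k(\E_k[I_ke_k])\le\eps/2$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:two}. Up to a constant,
$V_{k+1}=(1-\delta)P_k+\delta\widetilde f_k+\delta\ip{e_k}\cdot$. Evaluate
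this at $\theta^*$ and at $x_{k+1}$ and subtract. Lemma~\ref{lem:model} gives
\begin{align*}
P_{k+1}(\theta^*)+\delta\Delta(x_{k+1})
&\le(1-\delta)P_k(\theta^*)+4\delta\kappa\eps
+\delta\ip{e_k}{\theta^*-x_k}\\
&\quad-(1-\delta-5\delta\kappa)P_k(x_{k+1})+\delta\ip{e_k}{x_k-x_{k+1}} .
\end{align*}
We have $4\delta\kappa=\frac12$ and $1-\delta-5\delta\kappa\ge\frac14$. If
$I_k=1$, then \eqref{eq:ext} bounds the last term by
$\frac14(\eps+P_k(x_{k+1}))$, so the second line is at most $\eps/4$. By
\eqref{eq:ext} and Lemma~\ref{lem:noise},
\[
\E_k[I_k\ip{e_k}{\theta^*-x_k}]\le\tfrac12(\eps+P_k(\theta^*)).
\]
Therefore
\[
\E_k\big[I_k\big(P_{k+1}(\theta^*)+\delta\Delta(x_{k+1})\big)\big]
\le(1-\delta/2)P_k(\theta^*)+\eps .
\]
Multiply by $w_kI_1\cdots I_{k-1}$, take expectations and sum over $k$. With
$I=I_1\cdots I_K$, $w_0=(1-\delta/2)^K$ and $P_1\le2C$, we obtain
\[
\delta\sum_{k=1}^Kw_k\E[I\Delta(x_{k+1})]\le2Cw_0+\eps\sum_{k=1}^Kw_k .
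\]
If $w_0\le\frac12$, then $\delta\sum_{k=1}^Kw_k=2(1-w_0)\ge1$. If
$w_0>\frac12$, then $\Delta\le4Cw_0$. In both cases
\[
\E\Delta(\widehat\theta)\le4Ce^{-K/(16\kappa)}+8\kappa\eps+2CK(NT)^{-2}.
\]
To finish, use $n\ge NT/(6K)$, $K\le\min\{T,17\kappa\log(NT)\}$ and
$e^{-K/(16\kappa)}\le2e^{-T/(48\kappa b)}+(NT)^{-1}$. \hfill$\square$

\subsection{Discussion}

The network term is negligible once $T\ge24\kappa b\log(NT)$, and the nodes
communicate in only $O(\kappa b\log(NT))$ slots. Neither quantity depends on
$M$, $\K$ or $\omega$.

The network enters the proofs only through Lemma~\ref{lem:cons}. If nodes may
relay all the labelled vectors $v_i$, they can compute the exact mean. Both
theorems then hold without double stochasticity, with $b$ equal to the time
needed for every node to reach every other one, which is at most
$\max\{1,(N-1)\tau\}$.

A delay of this order is unavoidable in general. Take a fixed path with $N$
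even, $\K=[-1,1]$ and $\omega=0$. Give the first half of the nodes zero cost,
and the second half the cost $\pm C\theta$ with a common sign. For $T<N/2$
the first node has no information on the sign, so its worst-case error is at
least $C/2$.

\section{Conclusion}

For costs that are well conditioned relative to a known convex function, a
time-varying network attains the error $O(M\sqrt{\kappa/(NT)})$ from feasible
single point queries. Smoothness, strong convexity and an interior minimizer
are not needed. We have not obtained the logarithm-free rate and the
dimension-free delay simultaneously, and we do not claim that the factor
$\kappa$ in the delay is optimal. Our algorithm needs the horizon in advance,
its universal constants are large, and its local computations are much
heavier than those of \cite{LA}.

\appendices

\section{Proof of Lemma~\ref{lem:s1}}\label{app:s1}

For $\eta\ge0$ put $y_\eta=\eta\widetilde Y+\sqrt\eta\,G$ and
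\[
\Lambda_\eta(y)=\log\E\exp\big(\ip y{\widetilde Y}
-\tfrac\eta2\|\widetilde Y\|^2\big).
\]
Given $y_\eta=y$, the vector $\widetilde Y$ is log-concave with mean
$\nabla\Lambda_\eta(y)$ and covariance $\bH=\nabla^2\Lambda_\eta(y)$. The
Brascamp--Lieb inequality gives $\bH\preceq\mathbf I/\eta$.

The density of $\widetilde Y$ lies between two positive constants on a convex
body. Thus all derivatives of $\Lambda_\eta$ of positive order are bounded.
Also, the conditional density is $O((1+\|y\|)^M)$ on a bounded set, so
$\|\bH^{-1}\|$ grows at most polynomially in $y$, uniformly for $\eta\le1$.
This justifies the differentiations and integrations by parts below.

\emph{Step 1: evolution of spectral functions.} Let
$Z=\bH^{-1/2}(\widetilde Y-\nabla\Lambda_\eta)$ under the conditional law.
For $v\in\R^M$ put
\[
\mathbf Q_v=\bH^{-1/2}(\partial_v\bH)\bH^{-1/2}
=\E[\ip{\bH^{1/2}v}Z\,ZZ^\top].
\]
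Then $\|\mathbf Q_v\|_F^2$ is the covariance of $\ip{\bH^{1/2}v}Z$ and
$Z^\top\mathbf Q_vZ$. As in \cite{Letwin}, Cauchy--Schwarz and
\eqref{eq:letwin} give
\begin{equation}\label{eq:third}
\|\mathbf Q_v\|_F^2\le8\,v^\top\bH v .
\end{equation}
Work in an eigenbasis of $\bH$, with eigenvalues $\lambda_i$. The symmetric
tensor $\Gamma_{ijl}=\E Z_iZ_jZ_l$ then satisfies
$\sum_{i,j}\Gamma_{ijl}^2\le8$ for each $l$.

By It\^o's formula and conditioning on $y_\eta$,
$\frac d{d\eta}\E\Psi(\eta,y_\eta)=\E\mathcal L\Psi(\eta,y_\eta)$, where
\[
\mathcal L=\partial_\eta+\tfrac12\sum_l\partial_l^2
+\ip{\nabla\Lambda_\eta}\nabla .
\]
Differentiating
$\partial_\eta\Lambda_\eta=-\frac12(\tr\bH+\|\nabla\Lambda_\eta\|^2)$ twice
in $y$ gives $\mathcal L\bH=-\bH^2$. For $\varphi\in C^2(0,\infty)$, the
second derivative formula for trace functions yields
\begin{equation}\label{eq:gen}
\mathcal L\tr\varphi(\bH)=-\sum_i\lambda_i^2\varphi'(\lambda_i)
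+\frac12\sum_{i,j,l}\Gamma_{ijl}^2\lambda_l
\Big[\lambda_i\lambda_j
\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}\Big].
\end{equation}
By Cauchy's mean value theorem for $\varphi'$ and $-1/x$, the bracket equals
$x^2\varphi''(x)$ for some $x$ between $\lambda_i$ and $\lambda_j$.

\emph{Step 2: large eigenvalues.} For $q\ge2$ define
\[
\varphi(2x)=\begin{cases}x^q,&x\le1,\\
1+q^2(x-1)-q(q-1)\log x,&x\ge1.\end{cases}
\]
This function is $C^2$ and increasing, and $\varphi(2x)\ge x$ for $x\ge1$.
Moreover $\lambda^2\varphi''(\lambda)=q(q-1)\min\{\lambda/2,1\}^q$ is
nondecreasing, and $\lambda^3\varphi''(\lambda)\le2q^2\varphi(\lambda)$.
Bound each term of \eqref{eq:gen} using the largest of
$\lambda_i,\lambda_j,\lambda_l$. This gives
\[
\mathcal L\tr\varphi(\bH)\le q^2\sum_{i,j,l}\Gamma_{ijl}^2
\big(\varphi(\lambda_i)+\varphi(\lambda_j)+\varphi(\lambda_l)\big)
\le24q^2\tr\varphi(\bH).
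\]
At $\eta=0$ we have $\bH=\mathbf I$. By Gr\"onwall's lemma, the expected
number of eigenvalues above $2$ is at most $M2^{-q}e^{24q^2\eta}$. For
$\eta\le1/144$, the choice $q=1/(72\eta)$ bounds this by
$Me^{-1/(216\eta)}$. Since $\lambda_i\le1/\eta$,
\begin{equation}\label{eq:exp}
\E\tr e^{\bH/216}\le3M\qquad(0\le\eta\le1/144).
\end{equation}

\emph{Step 3: small eigenvalues.} Let $p=p(\eta)=21\exp(-10^6\eta)$, so that
$p(\eta_0)=20$, and put $r_i=\lambda_i^{-p}$. For
$\varphi(\lambda)=\lambda^{-p}$, the bracket in \eqref{eq:gen} is at most
$p(p+1)(r_i+r_j)$. Including the derivative of $p$, we get
\[
\mathcal L\tr\bH^{-p}\le\sum_{i,l}d_{il}r_i\lambda_l-10^6\sum_ir_i\log r_i,
\qquad d_{il}=p\mathbf 1_{i=l}+p(p+1)\sum_j\Gamma_{ijl}^2 .
\]
The row and column sums of $(d_{il})$ are at most
$21+8\cdot21\cdot22<10^6/216$. Young's inequality gives
\[
r_i\lambda_l/216\le(r_i\log r_i-r_i+1)+(e^{\lambda_l/216}-1),
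\]
and both terms on the right are nonnegative. Hence
$\mathcal L\tr\bH^{-p}\le10^6\tr e^{\bH/216}$. By \eqref{eq:exp},
$\E\tr\bH^{-20}\le2M$ at $\eta=\eta_0$. It follows that
\begin{equation}\label{eq:neg}
\E\tr\bH^{-j}\le3M\qquad(0\le j\le20,\ \eta=\eta_0).
\end{equation}

\emph{Step 4: integration by parts.} From now on $\eta=\eta_0$. The density
of $y$ is proportional to $e^{-U}$, where
$U(y)=\|y\|^2/(2\eta_0)-\Lambda_{\eta_0}(y)$. We have
\[
\nabla U=y/\eta_0-\nu=\E[G\mid y]/\sqrt{\eta_0},\qquad
\nabla^2U\preceq\mathbf I/\eta_0 .
\]
Fix a vector $e$ and consider the field $v(y)=\bH^{-1}e$. By symmetry of
third derivatives, its Jacobian is $Dv=-\bH^{-1}\partial_v\bH$, where $v$ is
held fixed in the derivative. Thus
$\operatorname{div}v=-\ip{\nabla\log\det\bH}v$, and
\[
\ip se=\ip{\nabla U}v-\operatorname{div}v .
\]
The map $y\mapsto\nu$ has Jacobian $\bH$. For smooth $\psi$, integration by
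parts gives
\[
\E[\psi(\nu)\ip se]=\E\ip v{\bH\nabla\psi(\nu)}=\E\ip e{\nabla\psi(\nu)} .
\]
This map is a diffeomorphism onto its image, so $\nu$ has a density.
Mollification then extends the identity to Lipschitz $\psi$, which proves
\eqref{eq:ibp}. The claims $\E\nu=0$ and $m_k+2\W_k\nu=\E[Y\mid y]$ hold by
definition.

\emph{Step 5: moments.} Two integrations by parts give
\[
\E\ip se^2=\E\big[\tr((Dv)^2)+v^\top\nabla^2U\,v\big].
\]
Since $\tr((Dv)^2)=\|\mathbf Q_v\|_F^2$, inequality \eqref{eq:third} bounds
this by $\E[8e^\top\bH^{-1}e+e^\top\bH^{-2}e/\eta_0]$. Summing over an
orthonormal basis and using \eqref{eq:neg}, we get $\E\|s\|^2\le cM$.

For every $v$, $\partial_v\log\det\bH=\tr\mathbf Q_v\le(8Mv^\top\bH v)^{1/2}$.
Therefore
\[
\|s\|\le\|\bH^{-1}\|\,\|\nabla U\|+\sqrt{8M}\,\|\bH^{-1}\|^{1/2}.
\]
Jensen's inequality gives $\E\|\nabla U\|^{20}\le cM^{10}$. Cauchy--Schwarz
and \eqref{eq:neg} now yield $\E\|s\|^{10}\le cM^6$.

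\section{Normalization of $\omega$ and proofs of Lemmas~\ref{lem:bias}
and~\ref{lem:cons}}\label{app:basic}

\emph{Normalization.} For any finite convex combination, the Jensen gap of
$\omega$ is at most that of $f$, hence at most $2C$. So the convex hull of
the graph of $\omega$ is disjoint from the open convex set
$\{(\theta,r):\theta\in\operatorname{int}\K,\ r>\omega(\theta)+2C\}$. A
separating hyperplane cannot be vertical. It is therefore the graph of an
affine function $l$ with $\omega\le l\le\omega+2C$. Replace $\omega$ by
$\omega-l+C$. Such an $l$ can be found from $\omega$ and $C$ alone.

\emph{Proof of Lemma~\ref{lem:bias}.} Let $X=m_k+\W_k\nu^\circ$. Write
$\theta-m_k=(\theta-X)+((2X-m_k)-X)$. By convexity, almost surely,
\[
\ip{\nabla\psi(X)}{\theta-m_k}\le\psi(\theta)+\psi(2X-m_k)-2\psi(X).
\]
Take expectations and use $\E_k\psi(X)\ge\psi(m_k)$.

\emph{Proof of Lemma~\ref{lem:cons}.} By induction, the nodes start the stage
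with the same model. Let $v_i$ be the vectors at the end of step 2, with mean
$\bar v$. By \eqref{eq:ibp},
$\E_k\bar v=\E_k[\phi(m_k+\W_k\nu)s]=\W_kg_k(\phi)$.

By \eqref{eq:b}, every product of $b$ consecutive matrices has positive
entries. Thus every node reaches every other one during step 4, and all end
with the same coordinatewise maximum $\widehat v$. Applying \eqref{eq:b} to
each coordinate in step 3 gives
\[
\|\widehat v-\bar v\|\le(NT)^{-3}\Big(\sum_i\|v_i\|^2\Big)^{1/2}
\le(NT)^{-3}\sum_i\|v_i\| .
\]
Put $\W_ke_k'=\bar v-\E_k\bar v$ and $\W_ke_k''=\widehat v-\bar v$, and use
$|F_i-\omega|\le2C$.

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We condition on the past and drop the index $k$, except in $\|\cdot\|_k$. We
write $\E_\pi$ for integration over $Y\sim\pi_k$.

\emph{Step 1: properties of $\pi$.} For $0<\lambda\le1$ we have
$P(x+\lambda(\theta-x))\le\lambda P(\theta)$. A change of variables gives
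\begin{equation}\label{eq:vol}
\int_\K e^{-\lambda P}\le\lambda^{-M}e^h,\qquad\text{that is,}\qquad
\E_\pi e^{(1-\lambda)P(Y)}\le\lambda^{-M}.
\end{equation}
Jensen's inequality and $\lambda\to1$ give $\E_\pi P(Y)\le M$.

By induction $\beta_k\ge\gamma_k/3$, because
$\beta_{k+1}\ge(1+1/k)\gamma_k/3\ge\gamma_{k+1}/3$. Conditional Jensen's
inequality and A4 now give
\begin{equation}\label{eq:gap}
J(\omega)+J(\phi)=J(f)\le\E_\pi f(Y)-f(m)
\le\frac\kappa\beta\big(\E_\pi P(Y)-P(m)\big)\le\frac{3B}\gamma .
\end{equation}

Let $Z=\ip g{Y-m}$, a centered log-concave variable of variance
$\sigma^2=\|g\|_k^2$. By \eqref{eq:letwin} in dimension one,
$\E Z^4\le9\sigma^4$. H\"older's inequality then gives $\E|Z|\ge\sigma/3$, so
\begin{equation}\label{eq:rev}
\|g\|_k\le6\,\E_\pi\ip g{Y-m}_+ .
\end{equation}
Exponential tilts of $Z$ are log-concave and satisfy the same moment bound.
So $\Lambda(r)=\log\E e^{rZ}$ satisfies $|\Lambda'''|\le3(\Lambda'')^{3/2}$,
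and $(\Lambda'')^{-1/2}$ is $\frac32$-Lipschitz. If $\sigma\le\frac13$, then
$\Lambda''\le4\sigma^2$ on $[0,1]$. Thus
\begin{equation}\label{eq:mgf}
\log\E_\pi e^{\ip g{Y-m}}\le2\|g\|_k^2\qquad\text{if }\|g\|_k\le\tfrac13 .
\end{equation}
Take $\|g\|_k=\frac13$ and restrict this integral to $\frac12(\theta+\K)$.
Convexity of $P$ gives
\[
e^{2/9}\ge2^{-M}\E_\pi\exp\Big(\tfrac12\big[\ip g{\theta-m}+\ip g{Y-m}
+P(Y)-P(\theta)\big]\Big).
\]
By Jensen's inequality and $P\ge0$, $\ip g{\theta-m}\le P(\theta)+2M$. By
homogeneity,
\begin{equation}\label{eq:dist}
\ip g{\theta-m}\le3\|g\|_k\,(P(\theta)+2M)\qquad(g\in\R^M,\ \theta\in\K).
\end{equation}

\emph{Step 2: the estimation error.} Recall that $\|g\|_k=2\|\W g\|$. For
$\psi\in\{f,\omega,\phi\}$, Lemma~\ref{lem:s1} gives
$\|g(\psi)\|_k\le cC\sqrt M$. For small $c_0$, therefore,
\begin{equation}\label{eq:small}
\alpha\|g(\psi)\|_k\le1/96 .
\end{equation}
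By Lemmas~\ref{lem:s1} and~\ref{lem:cons} and the Marcinkiewicz--Zygmund
inequality in Euclidean space,
\begin{equation}\label{eq:moments}
\E\|e'\|_k^2\le\frac{cC^2M}n,\qquad
\E\|e'\|_k^{10}\le\frac{cC^{10}M^6}{n^5},\qquad
\E\|e''\|_k^2\le\frac{cC^2M}{T^4}.
\end{equation}
Since $\kappa^5M^6\le B^6\le k^4$ and $k\le T$, the choice of $\alpha$ gives
\[
\E\|\alpha e'\|_k^2\le cc_0^2B/k,\qquad
\E\|\alpha e'\|_k^{10}\le cc_0^{10}/k,\qquad
\E\|\alpha e''\|_k^2\le cc_0^2/k^2 .
\]
Put $\zeta=\Pi(\alpha\widehat g)-\alpha g(\phi)$. The map $\Pi$ is the
projection onto the ball of radius $\frac18$ for $\|\cdot\|_k$, and it fixes
$\alpha g(\phi)$. Hence $\|\zeta\|_k\le\alpha\|e'+e''\|_k$. Using $\E e'=0$
and \eqref{eq:small}, we also get
\[
\|\E\zeta\|_k\le\E\|\alpha e''\|_k+\E\big(\|\alpha e'\|_k-\tfrac1{16}\big)_+
\le\E\|\alpha e''\|_k+16^9\,\E\|\alpha e'\|_k^{10}.
\]
For a small enough $c_0\le1/18$ we conclude that
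\begin{equation}\label{eq:zeta}
\E\|\zeta\|_k^2\le B/k,\qquad\|\E\zeta\|_k\le1/(3k).
\end{equation}

\emph{Step 3: the update.} Up to a constant, $V_{k+1}-V_k$ equals
\[
\Xi(\theta)=-\tfrac2kP(\theta)+\alpha(\omega(\theta)-\omega(m))
+\ip{\alpha g(\phi)+\zeta}{\theta-m}.
\]
Thus $u_{k+1}=u_k+\Xi+\log\E_\pi e^{-\Xi(Y)}$. Lemma~\ref{lem:bias} for
$\phi$, together with \eqref{eq:dist} and \eqref{eq:zeta}, gives
\begin{equation}\label{eq:xi}
\E\,\Xi(\theta)\le-\frac{P(\theta)}k
+\alpha\big(\Delta(\theta)-\Delta(m)+J(\phi)\big)+\frac{2M}k .
\end{equation}
Put $v=\alpha g(f)+\zeta=\Pi(\alpha\widehat g)+\alpha g(\omega)$, so that
$\|v\|_k\le\frac16$. Lemma~\ref{lem:bias} for $\omega$ gives
$-\Xi(Y)\le\frac2kP(Y)-\ip v{Y-m}+\alpha J(\omega)$. By Cauchy--Schwarz,
\eqref{eq:vol}, \eqref{eq:mgf} and $k\ge8$,
\begin{equation}\label{eq:norm}
\log\E_\pi e^{-\Xi(Y)}\le\alpha J(\omega)+\frac{4M}k+4\|v\|_k^2 .
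\end{equation}
Lemma~\ref{lem:bias} for $f$ gives $\ip{g(f)}{Y-m}_+\le\Delta(Y)+J(f)$. By
\eqref{eq:rev} and \eqref{eq:gap}, $\|g(f)\|_k\le6(\Delta(m)+6B/\gamma)$.
Combining this with \eqref{eq:small} and \eqref{eq:zeta}, we get
\[
4\E\|v\|_k^2\le8\alpha^2\|g(f)\|_k^2+\frac{8B}k
\le\frac\alpha2\Delta(m)+\frac{11B}k .
\]
Add \eqref{eq:xi} and the expectation of \eqref{eq:norm}. Since
$\alpha J(f)\le3B/k$ and $M\le B$,
\[
\E u_{k+1}(\theta)\le u_k(\theta)-\frac{P(\theta)}k
+\alpha\big(\Delta(\theta)-\tfrac12\Delta(m)\big)+\frac{20B}k .
\]
Multiply by $k$ and substitute $P=u_k-h_k$.

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

The steps are clipped, and $\bS_k$ is positive definite and continuous in
$z_k$. By induction each $z_k$ is bounded, so all expectations below are
finite. Define $D_k=(\E[h_k-h_{K+1}])_+$ and
\[
\mathcal D=(k_0-1)D_{k_0}+\sum_{k=k_0}^KD_k,\qquad
\mathcal R=\sum_{k=k_0}^K\gamma_k\E\Delta(m_k).
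\]
Fix $j$ with $k_0\le j\le K$. Let $\theta$ depend only on the history before
stage $j$ and on independent randomness. Sum Lemma~\ref{lem:step} from $j$
to $K$ and subtract $K\E h_{K+1}$. This gives
\begin{align}
K\,\E P_{K+1}(\theta)&\le(j-1)\big(\E P_j(\theta)+D_j\big)+\sum_{k=j}^KD_k
\nonumber\\
&\quad+\sum_{k=j}^K\gamma_k\E\big[\Delta(\theta)-\tfrac12\Delta(m_k)\big]
+20BK.\label{eq:tele}
\end{align}

First take $j=k_0$ and $\theta=\theta^*$. We have
$P_{k_0}\le2C\gamma_{k_0}\le18c_0B\le B$ and $P_{K+1}\ge0$. Hence
\begin{equation}\label{eq:RD}
\mathcal R\le2\mathcal D+42BK .
\end{equation}

Next take $\theta=Y_j\sim\pi_j$. We have $\E P_j(Y_j)\le M$, and
\eqref{eq:gap} gives $\E\Delta(Y_j)\le\E\Delta(m_j)+3B/\gamma_j$. Also
$\gamma_k\le K\gamma_j/j$ for $j\le k\le K$. So \eqref{eq:tele} implies
\[
\E P_{K+1}(Y_j)\le D_j+\frac{\mathcal D}K+21B
+\frac Kj\big(\gamma_j\E\Delta(m_j)+3B\big).
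\]
The entropy of $\pi_j$ is at least $h_j$. For $0<\lambda\le1$, Gibbs'
inequality and \eqref{eq:vol} therefore give
\[
h_j\le\lambda\int_\K P_{K+1}\pi_j+\log\int_\K e^{-\lambda P_{K+1}}
\le\lambda\int_\K P_{K+1}\pi_j+M\log\frac1\lambda+h_{K+1}.
\]
Choose $\lambda=j/(8K)$ and take expectations. Then
\[
7D_j\le\frac{\mathcal D}K+24B+\gamma_j\E\Delta(m_j)+8M\log\frac{8K}j .
\]
Sum these inequalities over $j$, counting the one for $j=k_0$ exactly $k_0$
times. We have $\gamma_{k_0}\Delta\le B$ and
$\sum_{j=1}^K\log(8K/j)\le(1+\log8)K$. It follows that
$6\mathcal D\le\mathcal R+50BK$. With \eqref{eq:RD}, this gives
$\mathcal R\le88BK$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Put $\eps=C/(2\sqrt{NT})$ and $h=\sqrt{\eps/\mu}$, so that
$M\eps\le\mu r^2/2$. For $\sigma\in\{-1,1\}^M$ let
\[
f_\sigma(\theta)=\frac{3\mu}4\|\theta\|^2
+\frac\eps2\sum_{j=1}^M\sigma_j\sin(\theta_j/h).
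\]
Its Hessian lies between $\mu\mathbf I$ and $2\mu\mathbf I$, and
$|f_\sigma|\le C/2$ on $\K$. Let every node observe values in $\{-C,C\}$ with
mean $f_\sigma(\theta)$. Then A3 and A4 hold.

With $x=\sigma_j\theta_j/h$, coordinate $j$ contributes
$\eps(\frac34x^2+\frac12\sin x)$. This is nonnegative for $x\ge0$ and less
than $-\eps/13$ at $x=-\frac13$. Its minimizer satisfies $|x|\le\frac13$, so
the unconstrained minimizer of $f_\sigma$ lies in $\K$. Hence
\[
\Delta(\theta)\ge\frac\eps{13}\,\#\{j:\sigma_j\theta_j\ge0\}.
\]

The probability of observing $C$ lies in $[\frac14,\frac34]$. Flipping one
sign changes it by at most $\eps/(2C)$. Each query thus contributes at most
$4\eps^2/(3C^2)$ to the relative entropy, and all $NT$ queries contribute at
most $\frac13$. By Pinsker's inequality, the two transcripts are at total
variation distance less than $\frac12$. For uniform $\sigma$, each event
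$\{\sigma_j\widehat\theta_j\ge0\}$ therefore has probability at least
$\frac14$. The mean error is at least $M\eps/52$.

\section{Proofs of Lemmas~\ref{lem:model} and~\ref{lem:noise}}\label{app:two}

We condition on the past and drop the index $k$.

\emph{Proof of Lemma~\ref{lem:model}.} Since $m+2\W\nu^\circ\in\cS$ and
$P\ge0$, we have $J(\omega)=J(P)\le\eps$. By A4, $J(\phi)\le\kappa\eps$. The
first inequality is then Lemma~\ref{lem:bias} for $\phi$.

For $\theta\in\cS$, Lemma~\ref{lem:bias} gives $\ip{g(P)}{\theta-m}\le2\eps$.
The optimality condition in \eqref{eq:center} gives
$\ip{g(P)}{\theta-p}\ge0$. Since $p-m=m-o$ and $o\in\cS$,
\[
\ip{g(P)}{\theta-m}\ge-\ip{g(P)}{o-m}\ge-2\eps\qquad(\theta\in\cS).
\]
In particular $\rho(g(P))\le4\eps$. Using \eqref{eq:ext} outside $\cS$, we
obtain
\[
-\ip{g(P)}{\theta-m}\le2\eps+4P(\theta)\qquad(\theta\in\K).
\]
The function $\kappa P-\phi$ is convex by A4, and its Jensen gap is at most
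$\kappa\eps$. Lemma~\ref{lem:bias} for this function gives
\[
f(\theta)-\widetilde f(\theta)
\le\kappa\big(P(\theta)-\ip{g(P)}{\theta-m}+\eps\big)
\le5\kappa P(\theta)+3\kappa\eps .
\]

\emph{Proof of Lemma~\ref{lem:noise}.} For any norm $\mathcal N$ and any
$q\ge2$, one has \cite{LT}
\begin{equation}\label{eq:gauss}
\mathcal N(v)\le\sqrt{\pi/2}\;\E\mathcal N(G)\,\|v\|,\qquad
\|\mathcal N(G)\|_{L^q}\le c\sqrt q\;\E\mathcal N(G).
\end{equation}
The norm in the definition of $\chi$ has Gaussian mean at most $\frac12$.
Thus $\E\chi(G)\ge\frac12$ and $\|\nabla\chi\|\le1$.

Now take
$\mathcal N(v)=\rho(\W^{-1}v)=4\max_{x,x'\in\widetilde\cS}\ip v{x-x'}$. The
product in \eqref{eq:mm} is invariant under dilation, so
$\E\mathcal N(G)\le32M\ell_M$.

Each vector \eqref{eq:est} has the form $r_lG_l+d_l$, where the $G_l$ are
independent standard Gaussian vectors, $|r_l|\le4C$ and $\|d_l\|\le4C$. Let
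$\sigma_l$ be independent uniform signs. Symmetrization, followed by the
contraction principle conditionally on the observations \cite{LT}, gives
\[
\|\rho(e')\|_{L^q}
\le\frac{8C}n\Big\|\mathcal N\Big(\sum_l\sigma_lG_l\Big)\Big\|_{L^q}
+\frac2n\Big\|\mathcal N\Big(\sum_l\sigma_ld_l\Big)\Big\|_{L^q}.
\]
The first sum has the law of $\sqrt n\,G$. By the Kahane--Khintchine
inequality, the Euclidean length of the second has $L^q$ norm at most
$cC\sqrt{qn}$. Hence \eqref{eq:gauss} gives
\[
\|\rho(e')\|_{L^q}\le cCM\ell_M\sqrt{q/n}.
\]
Lemma~\ref{lem:cons}, \eqref{eq:gauss} and $\|s\|\le2\|G\|+2$ give
\[
\|\rho(e'')\|_{L^q}\le cCM\ell_M\sqrt{qM}\,(NT)^{-2}.
\]

Take $q=4\log(NT)$. Since $\kappa M^2\le NT$ and $n\le NT$, we have
$\kappa\sqrt{Mn}\le(NT)^2$. For large $c_1$, therefore,
\[
\|\rho(e')\|_{L^q}\le\kappa\eps/4,\qquad\|\rho(e'')\|_{L^q}\le\eps/4 .
\]
Markov's inequality gives $\E(1-I)\le4^{-q}\le(NT)^{-4}$. Finally, $\E e'=0$
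and Cauchy--Schwarz give
\[
\rho(\E[Ie])\le\E\rho(e'')+\E[(1-I)\rho(e)]
\le\frac\eps4+\frac{\kappa\eps}{2(NT)^2}\le\frac\eps2 .
\]

\end{document}
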